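# On the optimal rate for the jump activity index in the case of random observation times and irregular volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the index $\beta$, ranging over a compact subinterval of $(1,2)$, of a pure-jump semimartingale driven by a symmetric $\beta$-stable process. The drift is regular and the residual jumps have activity at most $\beta/2$, but the volatility is any càdlàg adapted process bounded away from zero and infinity. The observation times form an independent renewal process with mean spacing $1/n$. If the durations are at least a fixed fraction of their mean, the minimax rate is $n^{-1/3}$. Under Poisson sampling it is $n^{-3/7}$. Both statements hold up to logarithmic factors. The gain requires randomisation, since the lower bound with exponent $1/3$ returns when a typical Poisson grid is fixed in advance.

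## 1 Introduction

The estimation of the jump activity index from high-frequency data has mostly been studied for equidistant observations. In the presence of a Brownian motion, see Aït-Sahalia and Jacod (2009), Bull (2016) and Mies (2020). For pure-jump processes the rate $n^{-1/2}$ is available. Brouste and Masuda (2018) give the efficiency theory for stable Lévy processes, and Todorov (2015) obtains this rate in the model

$$X_t=X_0+\int_0^t\alpha_s\,ds+\int_0^t\sigma_{s-}\,dL_s+Y_t. \tag{1.1}$$

Here $L$ is essentially $\beta$-stable, $Y$ collects less active jumps, and $\alpha$ and $\sigma$ are Itô semimartingales.

Theopold and Vetter (2022) treat (1.1) under exogenous random sampling. Their estimator misses the rate $n^{-1/3}$ by an arbitrarily small power of $n$. They keep the semimartingale assumption on $\sigma$, and they require the durations to have negative moments of all orders below two. The second condition excludes Poisson sampling, so in their simulations the exponential durations are bounded from below by $0.1$ before being normalised.

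In this paper we ask how far their result can be improved when all regularity of $\sigma$ is dropped. We consider symmetric $L$ and i.i.d. durations, and we obtain three answers.

1. The rate $n^{-1/3}$ remains attainable. Up to a logarithm it cannot be improved if the durations are bounded from below, as in their simulation design.
2. Without that truncation, i.e. under Poisson sampling, the optimal rate is $n^{-3/7}$ up to logarithms. This is our main result.
3. No law of the durations which satisfies their moment condition allows a rate $n^{-a}$ with $a>2/5$.

All lower bounds concern the class without regularity of $\sigma$. They make no claim about the smaller model in which $\sigma$ is an Itô semimartingale with bounded characteristics.

The exponent $3/7$ has the following informal explanation. A change of $\beta$ by $\delta$ can be offset by letting about $\delta^{-2}$ of the jumps trigger a volatility pulse of duration $\delta^3$. A pulse is exposed when three observations fall close to it, two enclosing the jump and a third measuring the volatility afterwards. Under Poisson sampling this happens about $\delta^{-2}(n\delta^3)^3$ times, which is of order one for $\delta=n^{-3/7}$.

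Several ingredients come from earlier work. Comparing jump counts at two thresholds goes back to Aït-Sahalia and Jacod (2009). Bull (2016) cancels their bias across time scales, using coarser scales and smoothness of the coefficients. We move to finer scales instead, by a telescoping sum as in multilevel Monte Carlo (Giles, 2008). That Poisson sampling resolves scales below the mean spacing is classical in spectral analysis (Shapiro and Silverman, 1960; Masry, 1978). Our lower bounds splice two power laws, as in Hall and Welsh (1984), and match characteristic exponents on a band of frequencies, as in Jacod and Reiß (2014). The closest construction we know is due to Liu (2026), who proves lower bounds for volatility functionals by letting a jump compensator react to the price. That reaction restarts at every observation time, whereas ours has to work without knowledge of the grid.

Section 2 contains the assumptions. The estimators and the main theorems are presented in Section 3, and Section 4 is devoted to the proofs.

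## 2 Setting

Fix $1<\beta_-<\beta_+<2$ and $A\ge2$. Let $\mathcal S$ be the class of all processes (1.1) on $[0,1]$, each on its own filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, which satisfy the following.

**Condition 2.1.**

(a) $L$ is an $(\mathcal F_t)$-Lévy process with $\mathbb E[e^{iuL_t}]=e^{-t|u|^\beta}$ for some $\beta\in[\beta_-,\beta_+]$.

(b) $Y$ is adapted, of finite variation and equal to the sum of its jumps. Its jump measure has a compensator $dt\,\nu^Y_t(dx)$ with $\int(|x|^{\beta/2}\wedge1)\,\nu_t^Y(dx)\le A$.

(c) $\alpha$ is càdlàg and adapted, with $|\alpha_t|\le A$ and $\mathbb E|\alpha_t-\alpha_s|\le A|t-s|^{1/2}$.

(d) $\sigma$ is càdlàg and adapted, with $1/A\le|\sigma_t|\le A$.

Any dependence between these processes is allowed. Theopold and Vetter (2022) also perturb the Lévy density of $L$ by a function $\tilde h$, of activity below $\beta/2$ in their central limit theorem. If $\tilde h$ is even, their decomposition (3.1) moves this perturbation into $Y$, and their localised model satisfies Condition 2.1 for some $A$.

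The sampling scheme is theirs with constant intensity and weaker moment conditions.

**Condition 2.2.** We have $\tau_0=0$ and $\tau_i=\tau_{i-1}+\phi_i/n$. The $\phi_i$ are i.i.d. copies of a variable $\phi>0$ with $\mathbb E[\phi]=1$ and $\mathbb E[\phi^2]<\infty$, and they are independent of $\mathcal F$. We observe $(\tau_i,X_{\tau_i})$ for $0\le i\le N_n=\max\{i:\tau_i\le1\}$.

We call a sequence $r_n$ *attainable* if there are estimators $\beta_n^*$ with

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathcal S}\mathbb P(|\beta_n^*-\beta|>Cr_n)=0.$$

We call it a *lower bound* if, for some $c>0$,

$$\liminf_{n\to\infty}\inf_{\beta_n^*}\sup_{\mathcal S}\mathbb P(|\beta_n^*-\beta|\ge cr_n)\ge1/4.$$

The infimum extends over all estimators, including those which use the law of $\phi$. Throughout we write $\ell=\log n$ and $X_{s,t}=X_t-X_s$.

## 3 Results

We begin with a standard statistic, a ratio of smoothed jump counts. Set

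$$S(u)=\sum_{i=1}^{N_n}\big(1-\cos(uX_{\tau_{i-1},\tau_i})\big)^2,\qquad \tilde\beta(u)=\log_2\frac{S(2u)}{S(u)}.$$

Undefined logarithms are set to zero. *Rounding with mesh $\varepsilon$* means passing to a nearest point of $(\beta_-+\varepsilon\mathbb Z)\cap[\beta_-,\beta_+]$. Let $b_0$ be $\tilde\beta(n^{1/3})$ rounded with mesh $n^{-1/8}$, and put $\tilde\beta_n=\tilde\beta(n^{2/(3b_0)})$.

**Theorem 3.1.** *Suppose that Condition 2.2 holds.*

*(a) The estimator $\tilde\beta_n$ attains the rate $n^{-1/3}$.*

*(b) If $\phi\ge\phi_0$ almost surely for some $\phi_0>0$, then $n^{-1/3}(\log n)^{-2/3}$ is a lower bound.*

Part (a) is routine: $S(u)$ has a relative bias of order $u^\beta/n$ and relative fluctuations of order $u^{-\beta/2}$. The bias involves the product of $|\sigma_t|^\beta$ with a function of the recent past of $X$. Under Poisson sampling we can estimate this product, one time lag after another, from clusters of three or four close observations.

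Let $b$ be $\tilde\beta_n$ rounded with mesh $n^{-1/4}$. Let $P(x)=a_0+a_1x+a_2x^2$ be determined by $P(4)=P(2^{b+2})=0$ and $P(2^b)=1$, and put

$$g(x)=\sum_{l=0}^2a_l\big(1-\cos(2^lx)\big),\qquad G(x)=\sum_{l=0}^2a_l2^{lb}\big(1-\cos(2^lx)\big).$$

Both functions are $O(x^4)$ at zero. Set

$$\eta=n^{-3/7}\ell^{2/7},\qquad H_j=2^{-j}/n,$$

and let $J$ and $J'$ be the smallest $j\ge0$ with $H_j\le\eta^{5/2}$ and $H_j\le\eta^3$, respectively. We use the frequencies

$$u_n=\eta^{-2/b},\qquad v_j=\Big(\frac{\eta^3}{\ell H_j^2}\Big)^{1/b},\qquad v_*=\eta^{-11/(4b)}.$$

Fix a probability density $\chi\in C^1(\mathbb R)$ supported in $[1,2]$. With $\chi_j(r)=\chi(r/H_j)/H_j$, define

$$\omega_j(t_1,t_2,t_3)=\chi_j(t_3-t_1)\chi_{j+1}(t_3-t_2),\qquad W_j=-\partial\omega_j/\partial t_3.$$

For a given frequency $u$ write $G_{s,t}=G(uX_{s,t})$, and for any $v$ write $g^v_{s,t}=v^{-b}g(vX_{s,t})$. For such an array $f$ let $\nabla f=f_{t_1,t_3}-f_{t_1,t_2}-f_{t_2,t_3}$. We need four kernels, with two, three, three and four time arguments:

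$$F_1=-\chi_0'(t_2-t_1)\,g^u_{t_1,t_2},\qquad F_2=\sum_{0\le j<J}W_j\,\nabla g^u,$$

$$F_3=\sum_{J\le j<J'}W_j\,G_{t_1,t_2}\,g^{v_j}_{t_2,t_3},\qquad F_4=\sum_{J\le j<J'}\omega_j\,\nabla G\;\frac{\chi_{J'}(t_4-t_3)}{t_4-t_3}\,g^{v_*}_{t_3,t_4}.$$

For a kernel with $k$ arguments let

$$\mathcal U(F)=n^{-k}\sum_{1\le i_1<\dots<i_k\le N_n}F(\tau_{i_1},\dots,\tau_{i_k}).$$

The estimator is

$$\hat\beta_n=b+\log_2\frac{\widehat C(2u_n)}{\widehat C(u_n)},\qquad \widehat C(u)=\mathcal U(F_1)-\mathcal U(F_2)+\mathcal U(F_3)+\mathcal U(F_4).$$

Here $F_1$ is a jump count on the time scale $1/n$, and $F_2$ moves it to the scale $H_J$. On finer scales this correction would be too noisy. The kernels $F_3$ and $F_4$ therefore measure the volatility in their last interval at a separate frequency, adapted to the length of that interval.

**Theorem 3.2.** *Suppose that Condition 2.2 holds with $\phi\sim\mathrm{Exp}(1)$. Then $\hat\beta_n$ attains the rate $n^{-3/7}(\log n)^{2/7}$.*

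The next theorem shows that this exponent is exact.

**Theorem 3.3.** *Suppose that Condition 2.2 holds.*

*(a) If $\mathbb P(\phi\le x)=O(x)$ as $x\to0$, in particular if $\phi\sim\mathrm{Exp}(1)$, then $n^{-3/7}(\log n)^{-1/7}$ is a lower bound.*

*(b) If $\mathbb E[\phi^{-p}]<\infty$ for some $p\in[1,2]$, then $n^{-(2+p)/(4+3p)}$ is a lower bound.*

Under the moment condition of Theopold and Vetter (2022), part (b) applies for every $p\in[1,2)$. Hence $n^{-2/5-\iota}$ is a lower bound for every $\iota>0$.

Short intervals alone do not account for Theorem 3.2.

**Corollary 3.4.** *For each $n$ let $X$ be observed on a deterministic grid $0=t_0<\dots<t_N\le1$ with $N\le2n$ and all spacings at least $\exp(-n^{1/3})$. Then $n^{-1/3}(\log n)^{-2/3}$ is a lower bound.*

A Poisson grid meets these requirements with probability tending to one. The faster rate is thus due to the independence of the grid from the process.

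**Remark 3.5.** We do not determine the exact logarithmic factors, and we do not prove a central limit theorem for $\hat\beta_n$. Theorem 3.3(b) is not claimed to be sharp. The exact exponent for intermediate laws, such as Gamma durations with shape parameter above one, is left open.

## 4 Proofs

We always take $n$ large. The letter $K$ denotes a constant which may change from line to line and does not depend on $n$ or on the process in $\mathcal S$. The Lévy density of $L$, a multiple of $|x|^{-1-\beta}$, is denoted by $\nu$.

### 4.1 Prerequisites for the upper bounds

Put $c_t=|\sigma_t|^\beta$, $q(x)=|x|\wedge1$ and $\mathbb E_s=\mathbb E[\,\cdot\,|\mathcal F_s]$. We extend $X$ and the filtration as constants to the left and right of $[0,1]$, and set $c=\alpha=0$ there. Integrals without limits extend over the whole space. The generator $\mathcal A$ of $L$ acts by $\mathcal Ae^{ikx}=-|k|^\beta e^{ikx}$.

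**Lemma 4.1.** *Let $f\in C^2$ with $f,f',f''$ bounded. For $v\ge1$ and $s\le t$,*

$$f(vX_{s,t})=f(0)+\int_s^t\big\{v^\beta c_r\,\mathcal Af(vX_{s,r})+v\alpha_rf'(vX_{s,r})+\varrho_{s,r}\big\}\,dr+M_{s,t},$$

*where $|\varrho_{s,r}|\le Kv^{\beta/2}$, $\mathbb E_sM_{s,t}=0$ and $\mathbb E_sM_{s,t}^2\le Kv^\beta(t-s)$. The constant depends on $f$ only through the three bounds. In particular,*

$$\mathbb E_s\,q(vX_{s,t})^2\le Kv^\beta(t-s).\tag{4.1}$$

*Proof.* We apply Itô's formula. With $y=vX_{s,r-}$, split the jump of $f(vX_{s,\cdot})$ at time $r$ into $f(y+v\sigma_{r-}\Delta L_r)-f(y)$ and a remainder.

The first part yields the generator term and a martingale whose predictable quadratic variation has density at most $K\int q(vx)^2\nu(x)\,dx\le Kv^\beta$.

The remainder is bounded by $Kq(v\Delta Y_r)\le Kv^{\beta/2}(|\Delta Y_r|^{\beta/2}\wedge1)$. By Condition 2.1(b), the compensators of the sum of these remainders and of the sum of their squares have densities bounded by $Kv^{\beta/2}$.

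For (4.1) take $f(x)=x^2/(1+x^2)$. ∎

**Lemma 4.2.** *Let $k\le4$. Let $F(t_1,\dots,t_k)$ be a bounded, jointly measurable random field on $(\Omega,\mathcal F)$ which vanishes unless $t_1<\dots<t_k\le t_1+H$ and $[t_1,t_k]$ meets $[0,1]$.*

*(a) If $\phi\sim\mathrm{Exp}(1)$ and $H\le4/n$, then*

$$\mathbb E\Big|\mathcal U(F)-\int F\Big|\le K\Big(n^{-k}\int\mathbb EF^2\Big)^{1/2}+\frac Kn\sup_{t_1}\int\mathbb E|F|\,dt_2\cdots dt_k.$$

*(b) If $F$ is $\mathcal F_{t_k}$-measurable and $\mathbb E_{t_1}F=0$, then $\mathbb E(\int F)^2\le KH^k\int\mathbb EF^2$.*

*Proof.* (a) Condition on $\mathcal F$. The expected sum of a function over $j$-tuples of distinct Poisson points is $n^j$ times its integral (Last and Penrose, 2018, Theorem 4.4). So $\mathcal U(F)$ has mean $\int_{[0,1]^k}F$, and the difference to $\int F$ gives the second term.

The variance comes from pairs of tuples $t,t'$ with $i\ge1$ common points. Each pattern of coincidences contributes $n^{-i}\int F(t)F(t')$, integrated over the $2k-i$ distinct variables. We use $2|F(t)F(t')|\le F(t)^2+F(t')^2$ and note that, given one tuple, the other $k-i$ variables lie in a window of length $K/n$. Each contribution is therefore at most $Kn^{-k}\int F^2$.

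(b) The variables $F(t)$ and $F(t')$ are orthogonal if $|t_1-t_1'|>H$. For given $t$, the remaining $t'$ in the support have measure at most $2H^k$. The same elementary inequality gives the claim. ∎

### 4.2 A decomposition of the estimator

In this subsection and the next, sampling is Poisson, $b\in[\beta_-,\beta_+]$ is deterministic with $|b-\beta|\le2n^{-1/4}$, and $u\in\{u_n,2u_n\}$. We put $\varepsilon=n^{-1/4}\ell$ and $x_j=H_j/\eta^2$. Then

$$u^\beta H_j\asymp x_j,\quad x_J\asymp\eta^{1/2},\quad x_{J'}\asymp\eta,\quad J'\le K\ell,\quad\varepsilon\eta^{1/2}\le\eta,\quad n^{-3}=\eta^7/\ell^2.\tag{4.2}$$

The choice of $P$ gives $g''(0)=G''(0)=0$. As both functions are even,

$$|g|+|g'|+|g''|+|G|+|G'|+|G''|\le Kq^2,$$

$$|\mathcal Ag-P(2^\beta)+G|\le K\varepsilon q^2,\qquad|\mathcal Ag'|\le K(q^2+\varepsilon).\tag{4.3}$$

We also have $|g(x+z)-g(x)-g(z)|\le Kq(x)q(z)$ and

$$|G(x+y+z)-G(x+y)-G(y+z)+G(y)|\le Kq(x)q(z)\{q(x)+q(y)+q(z)\}.\tag{4.4}$$

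For $|x|,|z|\le1$ these follow by writing the left sides as double integrals of the second derivative. In the other cases they follow from boundedness and the Lipschitz property.

Successive conditioning, the Cauchy–Schwarz inequality and (4.1) now show that, for $t_1\le t_2\le t_3\le t_1+3H_j$,

$$\mathbb E(\nabla g^u)^2\le KH_j^2,\qquad\mathbb E(\nabla G)^2\le Kx_j^2,\qquad\mathbb E|\nabla G|\le Kx_j^{3/2}.\tag{4.5}$$

Let $v$ be one of $u$, $v_*$ or $v_j$ with $J\le j<J'$. Then $v^{\beta-b}=1+O(\varepsilon)$, $P(2^\beta)=1+O(\varepsilon)$ and $v^{-b/2}\le K\varepsilon$. Lemma 4.1 and (4.3) yield

$$g^v_{s,t}=\int_s^tc_r\,dr+B^v_{s,t}+M^v_{s,t},\tag{4.6}$$

where $\mathbb E_sM^v_{s,t}=0$ and

$$\mathbb E_s|B^v_{s,t}|\le K(t-s)\{\varepsilon+v^b(t-s)\},\qquad\mathbb E_s\big[(M^v_{s,t})^2+(g^v_{s,t})^2\big]\le Kv^{-b}(t-s).\tag{4.7}$$

By (4.1) we also have $\mathbb E_s|g^v_{s,t}|\le K(t-s)$.

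Define

$$\Phi_j=-\iint\chi_j'(t-s)\,g^u_{s,t}\,ds\,dt,\qquad I_j=\iint\chi_j(t-s)\,c_t\,G_{s,t}\,ds\,dt.$$

Integrating $W_j$ over $t_2$, $t_1$ or $t_3$ gives $-\chi_j'(t_3-t_1)$, $-\chi_{j+1}'(t_3-t_2)$ or $0$, respectively. Integrating $\omega_j$ over $t_2$ or $t_1$ gives $\chi_j(t_3-t_1)$ or $\chi_{j+1}(t_3-t_2)$. Hence

$$\Phi_j-\Phi_{j+1}=\int W_j\nabla g^u,\qquad I_j-I_{j+1}=\int\omega_j\,c_{t_3}(G_{t_1,t_2}+\nabla G).$$

In particular $\int F_1-\int F_2=\Phi_J$. Summing over $j$ we arrive at

$$\widehat C(u)-P(2^\beta)u^{\beta-b}\int_0^1c_t\,dt=R_0+R_1+R_2+R_3-I_{J'},\tag{4.8}$$

with

$$\begin{aligned}
R_0&=\widehat C(u)-\Big(\int F_1-\int F_2+\int F_3+\int F_4\Big),\\
R_1&=\Phi_J+I_J-P(2^\beta)u^{\beta-b}\int_0^1c_t\,dt,\\
R_2&=\int F_3-\sum_{J\le j<J'}\int\omega_j\,c_{t_3}G_{t_1,t_2},\\
R_3&=\int F_4-\sum_{J\le j<J'}\int\omega_j\,c_{t_3}\nabla G.
\end{aligned}$$

### 4.3 Bounding the residual terms

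**Lemma 4.3.** *Each of the five terms on the right of (4.8) has $L^1$-norm at most $K\eta$.*

*Proof.* By (4.1), $\mathbb E|I_{J'}|\le Kx_{J'}\le K\eta$.

For the other terms note that $|\omega_j|\le KH_j^{-2}$ and $|W_j|\le KH_j^{-3}$. Both functions vanish unless $t_3-t_1\in(H_j,2H_j)$ and $t_3-t_2\in(H_j/2,H_j)$. These sets are disjoint for different $j$, and for fixed $t_1$ they have area at most $H_j^2$.

*The term $R_0$.* From (4.1), (4.5) and (4.7) we get

$$\begin{aligned}
n^{-2}\int\mathbb EF_1^2&\le Kn^{-2}H_0^{-3}\,\eta^2H_0=K\eta^2,\\
n^{-3}\int\mathbb EF_2^2&\le Kn^{-3}\sum_{j<J}H_j^{-2}\le Kn^{-3}\eta^{-5},\\
n^{-3}\int\mathbb EF_3^2&\le Kn^{-3}\sum_{J\le j<J'}H_j^{-4}x_j\,v_j^{-b}H_j\le Kn^{-3}\ell^2\eta^{-5},\\
n^{-4}\int\mathbb EF_4^2&\le Kn^{-4}\sum_{J\le j<J'}H_j^{-2}x_j^2\,H_{J'}^{-2}v_*^{-b}\le Kn^{-4}\ell\,\eta^{-29/4}.
\end{aligned}\tag{4.9}$$

By (4.2) all four bounds are at most $K\eta^2$. For the last one we use $n^{-4}\le\eta^{28/3}$ and $28/3-29/4>2$. The corresponding first moment bounds show that the supremum in Lemma 4.2(a) is at most $K\ell$ for each kernel. Thus $\mathbb E|R_0|\le K(\eta+\ell/n)\le K\eta$.

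*The term $R_1$.* Insert Lemma 4.1 into $\Phi_J$. By Lemma 4.2(b), the martingale part has second moment at most $KH_J^2H_J^{-3}\eta^2H_J=K\eta^2$. After integration by parts in $t$, the rest equals

$$\iint\chi_J(t-s)\big\{u^{\beta-b}c_t\,\mathcal Ag(uX_{s,t})+u^{1-b}\alpha_t\,g'(uX_{s,t})\big\}\,ds\,dt+O(\eta).$$

By (4.3), the first summand gives $P(2^\beta)u^{\beta-b}\int c_t\,dt-I_J$, up to an $L^1$-error of $K\varepsilon x_J\le K\eta$.

In the second summand $u^{1-b}\le1$. Replacing $\alpha_t$ by $\alpha_s$ costs $KH_J^{1/2}\le K\eta$ by Condition 2.1(c). Replacing $g'(uX_{s,t})$ by $\mathbb E_sg'(uX_{s,t})$ then costs $KH_J^{1/2}$ by Lemma 4.2(b). Finally, Lemma 4.1 for $f=g'$ and (4.3) give, for $t-s\le2H_J$,

$$|\mathbb E_s\,g'(uX_{s,t})|\le Kx_J(x_J+\varepsilon+\eta)\le K\eta.$$

*The term $R_2$.* Insert (4.6) into $F_3$. Integration by parts in $t_3$ shows that the part $\int_{t_2}^{t_3}c_r\,dr$ produces exactly the sum subtracted in $R_2$. The martingale part contributes at most $K\eta$, by Lemma 4.2(b) with $H=4/n$ and the computation in the third line of (4.9). The remaining part contributes at most

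$$K\sum_{J\le j<J'}x_j(\varepsilon+v_j^bH_j)=K\sum_{J\le j<J'}(\varepsilon x_j+\eta/\ell)\le K\eta.$$

*The term $R_3$.* Insert (4.6) into $F_4$. The martingale part is handled by Lemma 4.2(b) and the last line of (4.9). The part $B^{v_*}$ contributes at most $K\sum_{j\ge J}x_j^{3/2}(\varepsilon+\eta^{1/4})\le K\eta$.

What remains of $\int F_4$ is an average of $\sum_j\int\omega_j\,c_{t_3+s}\nabla G$ over shifts $s\in[0,2H_{J'}]$. After substituting $t_3-s$ for $t_3$, we have to bound

$$\mathbb E\int c_{t_3}\big|(\omega_j\nabla G)(t_1,t_2,t_3-s)-(\omega_j\nabla G)(t_1,t_2,t_3)\big|.$$

Since $s\le H_j$, the change in $\omega_j$ contributes at most $K(s/H_j)x_j^{3/2}\le K\eta x_j^{1/2}$ by (4.5).

The change in $\nabla G$ is the left side of (4.4), where $x,y,z$ are $u$ times the increments of $X$ over $[t_1,t_2]$, $[t_2,t_3-s]$ and $[t_3-s,t_3]$. By successive conditioning it contributes at most $K(x_j\eta^{1/2}+x_j^{1/2}\eta)$.

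Summing over $j\ge J$ gives $K\eta$. ∎

### 4.4 Prerequisites for the lower bounds

From now on $\beta=\beta_+$, except in the proofs of the upper bounds in Section 4.6. Let $n^{-1/2}\le\delta\le n^{-1/3}$ and $\delta^3\le h\le1$. Constants do not depend on $\delta$ or $h$. The density $p_t$ of $L_t$ satisfies (Blumenthal and Getoor, 1960)

$$p_t(x)\asymp t^{-1/\beta}\wedge t|x|^{-1-\beta}.\tag{4.10}$$

We regard even Fourier transforms as functions of $z=|u|^\beta$. We call $\Psi$ an *exponent* if $e^{-\Psi}$ is the characteristic function of a symmetric infinitely divisible law. The competing index will be $\beta_0=\beta(1-\delta)$, with exponent

$$\psi_0(z)=h^{-1}(hz)^{1-\delta}$$

and corresponding Lévy density $\nu_0$.

For smooth $F$ on $(0,\infty)$ and $T>0$ set

$$[F](z)=\sum_{k=0}^3\frac{z^k|F^{(k)}(z)|}{k!},\qquad\|F\|_T=\int_0^\infty[F](y/T)\,y^{-3/2}\exp(-y^{1-\delta}/9)\,dy.$$

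The bracket is submultiplicative and commutes with dilations of the argument.

We write $\mathrm{TV}$ for the total variation distance and $\mathcal H^2=\int(\sqrt{f_0}-\sqrt{f_1})^2$ for the squared Hellinger distance. Recall that $\mathrm{TV}^2\le\mathcal H^2\le\int(f_0-f_1)^2/f_1$. Moreover, $\mathcal H^2$ is subadditive over products and does not increase under Markov kernels.

**Lemma 4.4.**

*(a) The function $\check F(x)=\frac1{2\pi}\int e^{-iux}F(|u|^\beta)\,du$ satisfies*

$$|\check F(x)|\le K\int_0^\infty[F](\xi^\beta)(1+\xi|x|)^{-3}\,d\xi,$$

*provided the right side is finite at $x=0$.*

*(b) For $t>0$ and $a\ge0$ we have $|p_{t+a}-p_t|\le K(a/t)\,p_t$.*

*(c) Let $n^{-3}\le T\le1$. Suppose that $\Psi_1-Tz/4$ and $\Psi_0-T\psi_0/4$ are exponents, that $[\Psi_1]\le KTz$, and that $[\Psi_0]\le K(1+Tz)$. Then the laws with exponents $\Psi_0$ and $\Psi_1$ satisfy $\mathcal H\le K\|\Psi_1-\Psi_0\|_T$.*

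*Proof.* (a) Decompose $F(\xi^\beta)$ with a smooth dyadic partition of unity on $(0,\infty)$. For $i\le3$, the $i$th derivative of each piece is bounded by $K\xi^{-i}[F](\xi^\beta)$ on its support. Integrate by parts zero or three times and sum over the pieces.

(b) Part (a) for $F(z)=ze^{-sz}$ gives $|\partial_sp_s(x)|\le K(s^{-1-1/\beta}\wedge|x|^{-1-\beta})$. For $s\ge t$ this is at most $Kp_t(x)/t$.

(c) Multiply both variables by $T^{-1/\beta}$, so that $y=Tz$ is the new argument. The law with exponent $\Psi_1$ is then the convolution of $p_{1/4}$ with a law whose exponent is at most $Ky$. Such laws form a tight family, so the convolution has a density $f_1\ge K^{-1}(1+|x|)^{-1-\beta}$.

Put $F=e^{-\Psi_0}-e^{-\Psi_1}$. We have

$$\int(1+\xi|x|)^{-6}(1+|x|)^{1+\beta}\,dx\le K(\xi^{-1}+\xi^{-2-\beta}),$$

so part (a) and Minkowski's inequality give

$$\mathcal H\le K\int_0^\infty[F](y)(1+y)\,y^{-3/2}\,dy.$$

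Now $F=(\Psi_1-\Psi_0)\int_0^1e^{-s\Psi_1-(1-s)\Psi_0}\,ds$. Both exponents are at least $y^{1-\delta}/8-1$, because $(T/h)^\delta\to1$ uniformly. The claim follows from $[e^{-\Psi}]\le K(1+[\Psi])^3e^{-\Psi}$. ∎

The next lemma provides the intensity of the jumps which will trigger a pulse.

**Lemma 4.5.** *There are a constant $K_1\ge1$ and an even integrable function $m\ge0$ with the following properties. Write $\hat m$ for its Fourier transform, $\Lambda=\int m$, $\vartheta=K_1\delta$ and $\rho(s)=(e^{-\vartheta s}-e^{-s})/s$.*

*(a) $m\le(2\delta/h)\int_0^\infty p_{hs}\,\rho(s)\,ds$ and $0<\Lambda\le\delta\ell/h$.*

*(b) $m\le\nu/4$ and $m*p_h\le\nu_0/4$.*

*(c) $[\hat m]\le K\delta\ell/h$ and $[\Lambda-\hat m](z)\le Kz$.*

*(d) For $n^{-3}\le T\le1$, the function $D(z)=z+\hat m(z)(1-e^{-hz})-\psi_0(z)$ satisfies*

$$\|TD\|_T\le K\big\{(\delta^3T/h)^{1/2}+\delta^2\ell^2+\delta\ell\,e^{-T/(Kh\ell)}\big\}.$$

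*Proof.* Let $\zeta$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. With $w_0=1/(K_2\ell)$, define

$$\Gamma_1(w)=\delta\log\frac{1+w}{\vartheta+w}=\delta\int_0^\infty e^{-ws}\rho(s)\,ds,$$

$$\Gamma_2(w)=\delta\,\zeta(w/w_0)\Big\{\Big(1-\frac w{1-e^{-w}}\Big)\log(\vartheta+w)-\log(1+w)\Big\}.$$

Put $\Gamma=\Gamma_1+\Gamma_2$ and $\hat m(z)=\Gamma(hz)/h$. By scaling it suffices to check positivity and (a)–(c) for $h=1$.

We have $[\Gamma_2](w)\le K\delta\ell w\,1_{\{w\le2w_0\}}$, so Lemma 4.4(a) gives

$$|\check\Gamma_2(x)|\le K\delta\ell\,(w_0^{1+1/\beta}\wedge|x|^{-1-\beta})\le K\delta\ell w_0\,p_{1/w_0}(x).$$

On the other hand $\check\Gamma_1=\delta\int p_s\rho(s)\,ds$. Restricting this integral to $s\in[1/w_0,2/w_0]$ shows $\check\Gamma_1\ge\delta p_{1/w_0}/K$. For large $n$ neither constant depends on $K_1$ or $K_2$. We fix $K_2$ so large that $|\check\Gamma_2|\le\check\Gamma_1$. Then $0\le m\le2\check\Gamma_1$ and $\Lambda=\Gamma(0)=\delta\log(1/\vartheta)$, which proves (a).

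By (4.10), $p_s\le Ks\nu$ and $p_{s+1}\le K(1+s)\nu_0$. Since $\int(1+s)\rho(s)\,ds\le2/\vartheta$, part (b) follows from (a) once $K_1$ is large enough. Part (c) follows from the bound on $[\Gamma_2]$, the definition of $\Gamma_1$ and

$$\Gamma_1(0)-\Gamma_1(w)=\delta\{\log(1+w/\vartheta)-\log(1+w)\}.$$

For (d) write $hD(w/h)=D_1+D_2+D_3$ with

$$D_1=-\delta w\log(1+\vartheta/w),\qquad D_2=-w(w^{-\delta}-1+\delta\log w),$$

$$D_3=\Gamma(w)(1-e^{-w})+\delta w\log(\vartheta+w).$$

The function $\Gamma_2$ was chosen so that $D_3=0$ on $(0,w_0]$. Therefore

$$[D_1]\le K\delta w\log(1+\vartheta/w),\qquad[D_2]\le K\delta^2(w+w^{1-\delta})(1+\log^2w),$$

$$[D_3]\le K\delta w(\ell+|\log w|)\,1_{\{w\ge w_0\}}.$$

Insert $w=yh/T$, multiply by $T/h$ and integrate against the weight in $\|\cdot\|_T$. The first term gives

$$K\delta\int_0^\infty y^{-1/2}\log\Big(1+\frac{\vartheta T}{hy}\Big)dy\le K\delta(\vartheta T/h)^{1/2}.$$

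As $|\log(T/h)|\le3\ell$, the second term gives $K\delta^2\ell^2$. The third gives $K\delta\ell\exp\{-(w_0T/h)^{1-\delta}/18\}$, and $(w_0T/h)^{-\delta}\to1$ uniformly. ∎

### 4.5 The hypotheses and their distances

Consider a symmetric stable Lévy density $\nu^*$, an even function $0\le m^*\le\nu^*/4$ with integral $\Lambda$, and a right-continuous step function $\kappa$ which vanishes outside $[0,16h)$ and satisfies $|\kappa|\le1/8$. Let $(s_k,y_k)$ be a Poisson process on $[0,1]\times\mathbb R$ with intensity $ds\,m^*(y)\,dy$. We call its points *marks*, and we set

$$\bar c_t=\Big(\Big(1+\sum_k\kappa(t-s_k)\Big)\vee\frac12\Big)\wedge\frac32.$$

Given the marks, let $X'$ be a symmetric pure-jump process with independent increments and Lévy density $\bar c_t\nu^*-m^*$ at time $t$. Put $X_t=X'_t+\sum_{s_k\le t}y_k$.

Consider the filtration generated by $X'$ and the marks. The future marks are independent of the past, and $\bar c$ is adapted. Hence $X$ is a purely discontinuous martingale with jump compensator $\bar c_{t-}\nu^*(x)\,dx\,dt$.

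Let $\sigma_t>0$ be the scale of the stable law with Lévy density $\bar c_t\nu^*$. Then $L=\int\sigma_{t-}^{-1}\,dX_t$ has the deterministic characteristics of a standard symmetric stable process. It is therefore such a Lévy process in this filtration (Jacod and Shiryaev, 2003, Corollary II.4.19), and $X=\int\sigma_{t-}\,dL_t$.

We use three processes.

- $X^1$ is built from $\nu$, $m$ and $\kappa_1=\frac1{16}1_{[0,16h)}$. Its index is $\beta$.
- $X^0$ is built from $\nu_0$, $m*p_h$ and $\kappa_0=\frac18(1_{[8h,16h)}-1_{[0,8h)})$. Its index is $\beta_0$.
- $Z$ is the Lévy process with exponent $\psi_0$. Its index is $\beta_0$ as well.

Since $h^{-\delta}\to1$, all three belong to $\mathcal S$, with $\alpha=Y=0$ and with $\sigma$ in a fixed compact subset of $(1/2,2)$. None of them depends on the grid.

The truncation in $\bar c$ is inactive unless five marks fall into a window of length $16h$. This has probability at most

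$$\Lambda(16h\Lambda)^4\le K\delta^2\ell^5\to0.\tag{4.11}$$

In the next two lemmas $0=t_0<\dots<t_N\le1$ is a deterministic grid with $N\le2n$, and $T_i=t_i-t_{i-1}$. Distances between processes refer to their vectors of increments. The terms $o(1)$ are uniform over the grids considered.

**Lemma 4.6.** *There is a constant $K_3$ such that $\min_iT_i\ge K_3h\ell^2$ implies*

$$\mathrm{TV}(X^0,X^1)\le K(\delta^3/h)^{1/2}+o(1).$$

*Proof.* Consider a mark in $(t_{i-1},t_i]$ at distance $r$ from $t_i$. The part of its pulse which falls into the next interval has integral $E_j(r)=\int_r^\infty\kappa_j$. We call this its overflow. Explicitly,

$$E_1(r)=(h-r/16)_+,\qquad E_0(r)=\big(r\wedge(16h-r)\big)_+/8.$$

Both functions vanish beyond $16h$, and both map the uniform law on $[0,16h]$ to the uniform law on $[0,h]$. The mark times have intensity $\Lambda$ in both models, and $T_i\ge16h$. We can therefore couple them so that, in each interval, the number $n_i$ of marks and all overflows agree.

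Let $e_i$ be the total overflow into interval $i$ minus the total overflow out of it. Then $\mathbb E[e_i^2]\le Kh^3\Lambda\le Kh^2\delta\ell$.

By (4.11) we may work on the event that neither truncation is active. On it, the integral of $\bar c$ over interval $i$ equals $T_i+n_ih+e_i$ for $X^1$ and $T_i+e_i$ for $X^0$. The second identity shows that $|e_i|\le T_i/2$.

Given the mark times, the increments are independent. The $i$th increment of $X^j$ has characteristic function $(\hat me^{-hz}/\Lambda)^{n_i}e^{-\Psi_j}$, where

$$\Psi_1=(T_i+e_i)z-T_i(\Lambda-\hat m),\qquad\Psi_0=(T_i+e_i)\psi_0-T_i(\Lambda-\hat me^{-hz}).$$

The first factor is the same characteristic function in both models, so it suffices to compare the second factors. Lemma 4.4(c) applies to them by Lemma 4.5(b) and (c). Moreover,

$$\Psi_1-\Psi_0=T_iD+e_i(z-\psi_0),\qquad\|z-\psi_0\|_{T_i}\le K\delta\ell/T_i.$$

By Lemma 4.5(d) and $\sum_iT_i\le1$, the conditional squared Hellinger distance has expectation on our event at most

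$$K\big\{\delta^3/h+n\delta^4\ell^4+n\delta^2\ell^2e^{-K_3\ell/K}+n\delta^3/\ell\big\}.$$

For $K_3$ large, the last three terms tend to zero. Convexity of the total variation distance finishes the proof. ∎

If the grid contains short intervals, the pulses cannot be hidden in this way. The following bound measures how visible they are.

**Lemma 4.7.** *Suppose that $\min_iT_i\ge n^{-3}$ and that no closed window of length $16h$ contains more than six grid points. With $\theta_i=1\wedge(h/T_i)$,*

$$\mathrm{TV}(Z,X^1)\le K\Big\{\frac{\delta^3}h+\delta\sum_{i<N}\theta_i\theta_{i+1}^2+\delta^2\ell^4\sum_{i\le N}\theta_i^2\Big\}^{1/2}+o(1).$$

*Proof.* By (4.11) we may drop the truncation. Then $X^1$ is the sum of a Lévy process with Lévy density $\nu-m$ and of independent *clusters*. A cluster consists of a jump $y_k$ at time $s_k$, followed on $[s_k,s_k+16h]$ by an independent $\beta$-stable process run at speed $1/16$.

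Let $V$ be the vector of increments. Let $V'$ arise from $V$ by deleting, for each cluster, its contributions to all intervals after the one in which it starts.

*Step 1: comparison of $V'$ and $Z$.* The coordinates of $V'$ are independent, with exponents

$$\Psi_1(z)=T_iz+\hat m(z)\int_0^{T_i}\big(1-e^{-(h\wedge(r/16))z}\big)\,dr.$$

By Lemma 4.5(c), $[\Psi_1-T_i\psi_0-T_iD](z)\le K\delta\ell(T_i\wedge h)z$. The $\|\cdot\|_{T_i}$-norm of this difference is thus at most $K\delta\ell\theta_i$. Also $e^{-T_i/(Kh\ell)}\le K\ell\theta_i$. Lemmas 4.4(c) and 4.5(d) give

$$\mathcal H^2(V',Z)\le K\Big\{\delta^3/h+n\delta^4\ell^4+\delta^2\ell^4\sum_i\theta_i^2\Big\}.$$

*Step 2: splitting $V$ and $V'$ into independent pieces.* For $i<N$ let

$$B_i=\{j:\ i<j\le N,\ t_{j-1}<t_i+16h\}.$$

Each $B_i$ has at most six elements, and each $j$ lies in at most six of these sets. Since $\nu-m\ge\nu/2$, we can split off the following independent variables from the Lévy part, simultaneously for all $i<N$: one with density $p_{T_i/4}$ in coordinate $i$, and one with density $p_{T_j/24}$ in each coordinate $j\in B_i$.

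Let $V_i$ be the vector formed by these variables plus the clusters starting in $(t_{i-1}\vee(t_i-16h),t_i]$. Let $V_i'$ be its version after the deletion. No other cluster is affected by the deletion. Hence $V=V_0+\sum_{i\ge1}V_i$ and $V'=V_0+\sum_{i\ge1}V_i'$ with a common remainder $V_0$, and each sum has independent terms. It follows that

$$\mathcal H^2(V,V')\le\sum_{1\le i<N}\mathcal H^2(V_i,V_i').$$

*Step 3: one piece.* The number of clusters in $V_i$ is Poisson with mean $\lambda=\Lambda(T_i\wedge16h)\le1$. If there is none, both $V_i$ and $V_i'$ have density $p_{T_i/4}\otimes\varphi$, where $\varphi=\bigotimes_{j\in B_i}p_{T_j/24}$. In particular, the density of $V_i'$ is at least $e^{-1}p_{T_i/4}\otimes\varphi$.

Given $k\ge1$ clusters and their starting times, the two densities are $f\otimes\tilde\varphi$ and $f\otimes\varphi$, with

$$f=(m/\Lambda)^{*k}*p_t,\qquad\tilde\varphi=\bigotimes_{j\in B_i}p_{T_j/24+d_j},$$

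for some $t\in[T_i/4,kT_i]$ and $0\le d_j\le kT_j\theta_j$. Lemma 4.4(b) gives

$$|\tilde\varphi-\varphi|\le Kk^6\theta_{i+1}\,\varphi.\tag{4.12}$$

Indeed, $B_i=\{i+1\}$ if $T_{i+1}\ge16h$, and otherwise $\theta_{i+1}\ge1/16$.

Let $\|f\|_*^2=\int f^2/p_{T_i/4}$. For $s\ge T_i/4$ we have $p_s\le K(s/T_i)p_{T_i/4}$, so $\|p_s\|_*\le K(s/T_i)^{1/2}$. Furthermore $\int\rho\le\ell$ and $\int s^{1/2}\rho(s)\,ds\le K\delta^{-1/2}$. Lemma 4.5(a), the semigroup property and Minkowski's inequality now yield

$$\lambda^k\|f\|_*\le Kk\Big(\frac{2\delta\ell(T_i\wedge16h)}h\Big)^k\Big\{1+\frac1\ell\Big(\frac h{\delta T_i}\Big)^{1/2}\Big\}\le Kk\big\{\delta\ell+(\delta\theta_i)^{1/2}\big\}.$$

In the last step we used that the base of the $k$th power is at most one. Together with (4.12), the lower bound on the density of $V_i'$ and Minkowski's inequality, this gives

$$\mathcal H(V_i,V_i')\le K\theta_{i+1}\big\{\delta\ell+(\delta\theta_i)^{1/2}\big\}\sum_{k\ge1}\frac{k^7}{k!}.$$

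The lemma follows by combining the three steps, since $n\delta^4\ell^4\to0$. ∎

### 4.6 Proof of the main theorems

In all lower bounds we take $h=K_4\delta^3$, with $K_4$ so large that the terms $K(\delta^3/h)^{1/2}$ in Lemmas 4.6 and 4.7 are at most $1/4$.

The grid is independent of the process and has the same law under both hypotheses. The total variation distance of the full data is therefore the expectation of the distance given the grid. If it is at most $1/2$, then under one of the two hypotheses any estimator errs by at least $\beta\delta/2$ with probability at least $1/4$. In that case $\delta$ is a lower bound.

#### 4.6.1 Proof of Theorem 3.1

(a) The function $f=(1-\cos)^2$ satisfies $\mathcal Af(0)=2-2^{\beta-1}$ and $|\mathcal Af-\mathcal Af(0)|+|f'|\le Kq^2$. By Wald's identity and the renewal theorem,

$$\mathbb E\sum_{i\le N_n+1}(\tau_i-\tau_{i-1})^2\le K/n.$$

In particular $\mathbb P(\tau_{N_n}\ge1/2)\to1$. Applying Lemma 4.1 conditionally on the grid gives

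$$\mathbb E\Big|u^{-\beta}S(u)-(2-2^{\beta-1})\int_0^{\tau_{N_n}}c_t\,dt\Big|\le K(u^\beta/n+u^{-\beta/2}).$$

On $\{\tau_{N_n}\ge1/2\}$ the centring term is bounded away from zero. So $\tilde\beta(u)-\beta=O_{\mathbb P}(u^\beta/n+u^{-\beta/2})$ uniformly over $\mathcal S$, whenever this order tends to zero.

For $u=n^{1/3}$ the error is $O_{\mathbb P}(n^{-1/6})$. With probability tending to one, $b_0$ is therefore among the at most five mesh points within $2n^{-1/8}$ of $\beta$. For each of these deterministic values, $u=n^{2/(3b_0)}$ satisfies $u^\beta\asymp n^{2/3}$. A union bound proves (a). This is Le Cam's discretisation argument.

(b) Take $\delta=c(n\ell^2)^{-1/3}$ with $K_3K_4c^3\le\phi_0$. Then all spacings are at least $K_3h\ell^2$, and $\mathbb P(N_n\le2n)\to1$. Lemma 4.6 bounds the distance between $X^0$ and $X^1$ by $1/4+o(1)$. ∎

#### 4.6.2 Proof of Theorem 3.2

By Theorem 3.1(a), with probability tending to one uniformly over $\mathcal S$, the value $b$ is among the at most five mesh points within $2n^{-1/4}$ of $\beta$. For each of them, (4.8) and Lemma 4.3 give

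$$\widehat C(u)=P(2^\beta)u^{\beta-b}\int_0^1c_t\,dt+O_{\mathbb P}(\eta),\qquad u\in\{u_n,2u_n\}.$$

The leading term is bounded away from zero and infinity. Hence $\log_2\{\widehat C(2u_n)/\widehat C(u_n)\}=\beta-b+O_{\mathbb P}(\eta)$, and a union bound completes the proof. ∎

#### 4.6.3 Proof of Theorem 3.3

Let $\delta$ be $c$ times the asserted lower bound, where $0<c\le1$. In both cases $\mathbb P(\phi\le x)\le Kx$ and $nh\le Kn^{-1/5}$.

Among the first $2n$ durations, one is shorter than $n^{-3}$ with probability $O(1/n)$. Six consecutive ones are all at most $16h$ with probability $O(n(nh)^6)=o(1)$. So Lemma 4.7 applies with probability tending to one. Since the durations are independent, it suffices to make

$$Q_n=n\delta\,\mathbb E[\theta]\,\mathbb E[\theta^2]+n\delta^2\ell^4\,\mathbb E[\theta^2],\qquad\theta=1\wedge(nh/\phi),$$

smaller than a given constant.

In case (a), $\mathbb E[\theta]\le Knh\ell$ and $\mathbb E[\theta^2]\le Knh$. Hence

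$$Q_n\le K(n^3\delta^7\ell+n^2\delta^5\ell^4)\le Kc^7+o(1).$$

In case (b), $\mathbb E[\theta]\le Knh$ and $\mathbb E[\theta^2]\le K(nh)^p$. As $n\delta^2\ge c^2n^{1/7}$,

$$Q_n\le Kn^{2+p}\delta^{4+3p}\Big(1+\frac{\ell^4}{n\delta^2}\Big)\le Kc^{4+3p}+o(1).$$

For small $c$, the distance between $Z$ and $X^1$ is eventually at most $1/2$. ∎

#### 4.6.4 Proof of Corollary 3.4

Take $\delta=c(n\ell^2)^{-1/3}$ with $c$ so small that Lemma 4.6 applies to the grid $s_i=i/(2n)$, $0\le i\le N$. Put $d_i=2n(t_i-t_{i-1})$. For $j=0,1$ define $\widetilde X^j$ by $\widetilde X^j_0=0$ and

$$\widetilde X^j_{t_{i-1}+s}-\widetilde X^j_{t_{i-1}}=d_i^{1/\beta}\big(X^j_{s_{i-1}+s/d_i}-X^j_{s_{i-1}}\big),\qquad0\le s\le t_i-t_{i-1}.$$

After $t_N$, continue with an independent standard stable process of the same index.

By self-similarity, $\widetilde X^j$ is again of the form (1.1), with the index of $X^j$. On the $i$th interval its volatility is the time-changed volatility of $X^j$, multiplied by $1$ for $j=1$ and by $d_i^{1/\beta-1/\beta_0}$ for $j=0$. The latter factor tends to one uniformly, because $\delta|\log d_i|\le K\delta n^{1/3}\to0$. So both processes lie in $\mathcal S$.

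Their increments arise from those of $X^0$ and $X^1$ by the same deterministic rescaling. The bound of Lemma 4.6 therefore carries over. ∎
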